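# A Short Proof of the Steady-State Error Bound for Dual Adaptive Residual Tracking

Claude

*Autonomous unpublished manuscript*

## Summary

Dual Adaptive Residual Tracking (DART) estimates a value function by adding two critics. One learns quickly from a biased, low-variance target. The other uses a stepsize $K$ times smaller and learns the remaining error from Monte Carlo returns. Mohammadzadeh et al. (2026) bound the steady-state mean-squared error (MSE) of the sum in a linear i.i.d. model by viewing the second critic as the tracker of a moving target.

We prove their theorem without a tracking analysis. Each critic is measured against a fixed vector, and one square is expanded for each. When the two resulting inequalities are added with the right weight, the coupling between the critics cancels.

## Contribution(s)

1. We give a short, self-contained proof of the DART steady-state bound. The constants are explicit, there is no remainder term, and the base variance is no longer multiplied by $K$.

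   **Context:** The original is Theorem 3.2 of Mohammadzadeh et al. (2026). We use its fixed-policy linear i.i.d. model, with fourth-moment constant $R^2$ and stepsizes at most $1/(2R^2)$.

2. We prove strict improvement over a single Monte Carlo critic, both between the upper bounds and between the actual errors.

   **Context:** The single critic uses the base stepsize, and the ratio of base variance to Monte Carlo variance must be small. The short proof covers $K$ above an explicit threshold. A supplement extends the comparison of actual errors to every $K>1$.

## Abstract

We give an elementary proof of the main guarantee for Dual Adaptive Residual Tracking. In the fixed-policy linear i.i.d. model, with fourth-moment constant $R^2$, base stepsize $\alpha\le 1/(2R^2)$ and residual stepsize $\alpha/K$, $K\ge1$, the steady-state MSE is at most
$$\frac{\alpha}{\mu_{\min}}\left(\frac{4\sigma_{\rm MC}^2}{K}+12\tilde\sigma_\lambda^2\right).$$
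Here $\mu_{\min}$ is the least eigenvalue of the feature covariance, and $\sigma_{\rm MC}^2$ and $\tilde\sigma_\lambda^2$ are the noise levels of the two targets. This implies the original bound, whose second term grows linearly in $K$. The proof applies a single one-step inequality twice. One more expansion bounds the error of a Monte Carlo critic with stepsize $\alpha$ from below. Hence DART has strictly smaller error when $K$ is large enough and $\tilde\sigma_\lambda^2/\sigma_{\rm MC}^2$ is small enough.

## 1 Introduction

Bootstrapped value targets are biased, and Monte Carlo (MC) targets are noisy. DART (Mohammadzadeh et al., 2026) combines them by training a base critic on the former and a slower residual critic on the latter. Its central guarantee is Theorem 3.2 of that paper, which we call *the DART theorem*. In a linear i.i.d. model, it bounds the steady-state MSE by
$$\frac1{\mu_{\min}}\left(\frac{\alpha}{K}\,\sigma_{\rm MC}^2+K\alpha\,\tilde\sigma_\lambda^2\right), \tag{1}$$
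up to absolute constants and a small-stepsize remainder. It also asserts a strict improvement over a single MC critic for intermediate $K$, provided $\tilde\sigma_\lambda^2/\sigma_{\rm MC}^2$ is small.

The original argument combines steady-state contraction estimates with bounds for stochastic approximation under target drift. The residual's target moves whenever the base critic does, and the lag in following it accounts for the factor $K$ in (1).

We compare the residual critic with a vector that never moves, namely the bias of the base target. The base error then enters the residual's one-step inequality through a single quadratic term. The same term appears with a negative sign in the base critic's inequality, so a weighted sum removes it.

**Proof (C1).** This cancellation proves the DART theorem (Theorem 3.1). The argument needs no drift lemma, no estimate of the target's increments, no cross-covariance between the critics and no expansion in the stepsize. It is given in full in Appendices A.1–A.2 and uses no result from the literature.

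**Comparison (C2).** For a small variance ratio, we compare actual errors as well as upper bounds. Section 3.2 adds two supplements on the range of $K$, neither of which is used in the main proof.

### 1.1 Related Work

The closest work is Mohammadzadeh et al. (2026), to whom the algorithm, the model and the theorem are due. We know of no other proof of their theorem. Our account of their hypotheses and method follows their main text; we have not seen their appendix.

General two-timescale analyses cover much broader recursions. Weighted sums of fast and slow errors serve as Lyapunov functions in Gupta et al. (2019) and Doan (2022). Lamouri et al. (2026) also center the slow iterate at a fixed point and treat the fast error as a forcing term. We borrow both devices. These general bounds have problem-dependent constants, so they do not give (1) with absolute ones. Kwon et al. (2024) obtain a finer stepsize dependence for the slow iterate by following a cross-correlation matrix. They assume bounded noise and a timescale separation that depends on condition numbers. Our argument is short because both DART critics see the same feature covariance. Measured in that covariance, the coupling cancels and no condition number appears.

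The ingredients for one critic are classical. The fourth-moment condition and the expansion of the squared error are standard for least squares (Bach & Moulines, 2013; Jain et al., 2017). Our one-step lemma is a mean-square form of the energy inequality for the least-mean-squares rule (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). The supplement in Appendix A.3 uses the covariance operators of Défossez & Bach (2015) and Jain et al. (2017).

## 2 DART with Linear Critics

At step $k$ we observe features $x_k\in\mathbb R^d$, an MC return $G_k$, and a bootstrapped target $Y_k(\theta)$ that may depend on the base parameter. Let $\alpha$ be the base stepsize and $\beta=\alpha/K$ the residual stepsize.

**The two critics.** Both are updated on the same sample:
$$\begin{aligned}
\theta_{k+1}&=\theta_k-\alpha\big(\theta_k^\top x_k-Y_k(\theta_k)\big)x_k,\\
\psi_{k+1}&=\psi_k-\beta\big(\psi_k^\top x_k-(G_k-\theta_k^\top x_k)\big)x_k,\\
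w_k^{\rm DART}&=\theta_k+\psi_k.
\end{aligned}\tag{2}$$

**The baseline.** The single MC critic is
$$w_{k+1}=w_k-\alpha\,(w_k^\top x_k-G_k)\,x_k. \tag{3}$$

## 3 Guarantees in the Linear Setting

**Sampling.** The samples $(x_k,G_k,Y_k(\cdot))$ are i.i.d. The initial parameters are square-integrable and independent of the samples.

**Features.** The matrix $\Sigma=\mathbb E[x_kx_k^\top]$ has extreme eigenvalues $0<\mu_{\min}\le\mu_{\max}$, and we put $\kappa=\mu_{\max}/\mu_{\min}$. Using looser spectral bounds only weakens the conclusions below. We assume moment domination:
$$\mathbb E\big[\|x_k\|^2x_kx_k^\top\big]\preceq R^2\Sigma. \tag{4}$$
Bounded features, $\|x_k\|\le R$, satisfy (4). Since $\Sigma\succ0$, so does any feature distribution with a finite fourth moment, for some $R$.

**Targets.** Let $w^\star$ be the true parameter and $b_\lambda\in\mathbb R^d$ the bootstrap bias. Define
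$$\eta_k=(G_k-x_k^\top w^\star)\,x_k,\qquad \xi_k(\theta)=\big(Y_k(\theta)-x_k^\top(w^\star-b_\lambda)\big)\,x_k .$$
For every $\theta$ in the parameter space of the base iterates, we assume
$$\mathbb E[\eta_k\mid x_k]=0,\qquad \mathbb E\|\eta_k\|^2=\sigma_{\rm MC}^2,\qquad \mathbb E\,\xi_k(\theta)=0,\qquad \mathbb E\|\xi_k(\theta)\|^2\le\tilde\sigma_\lambda^2, \tag{5}$$
with both variances finite. The two noises may be arbitrarily correlated.

The model of the DART theorem has $\mathbb E[G_k\mid x_k]=x_k^\top w^\star$ and $\mathbb E[Y_k\mid x_k]=x_k^\top w^\star-b_\lambda(x_k)$, with these same variances. It satisfies (5) when $b_\lambda(x)=b_\lambda^\top x$, and also when the bias function is nonlinear and $b_\lambda$ is its least-squares coefficient. We need none of the theorem's further assumptions.

### 3.1 Fixed-policy guarantee

When $\sigma_{\rm MC}>0$, write $\rho=\tilde\sigma_\lambda^2/\sigma_{\rm MC}^2$.

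**Theorem 3.1 (Steady-state error and strict improvement).** *In the setting above, let $0<\alpha\le1/(2R^2)$ and $K\ge1$. Then*
$$\limsup_{k\to\infty}\mathbb E\|w_k^{\rm DART}-w^\star\|^2\le\frac{\alpha}{\mu_{\min}}\left(\frac{4\sigma_{\rm MC}^2}{K}+12\tilde\sigma_\lambda^2\right), \tag{6}$$
*and the single MC critic satisfies*
$$\frac{\alpha\sigma_{\rm MC}^2}{2\mu_{\max}}\le\liminf_{k\to\infty}\mathbb E\|w_k-w^\star\|^2\le\limsup_{k\to\infty}\mathbb E\|w_k-w^\star\|^2\le\frac{\alpha\sigma_{\rm MC}^2}{\mu_{\min}}. \tag{7}$$
*Suppose $\sigma_{\rm MC}>0$. If $4/K+12\rho<1$, DART has the strictly smaller upper bound. If $4/K+12\rho<1/(2\kappa)$, it has the strictly smaller steady-state MSE.*

*Proof.* See Appendix A.2. ∎

Both assertions of the DART theorem follow.

- **The bound.** Since $K\ge1$, the right side of (6) is at most $12$ times (1). No remainder is needed.
- **The improvement.** The condition for a smaller actual MSE holds whenever $K>16\kappa$ and $\rho<1/(48\kappa)$. If we weaken $\rho$ to $K\rho$, as in (1), we recover an intermediate window $16\kappa<K<1/(48\kappa\rho)$, which is nonempty for small $\rho$. By (6), its upper endpoint is unnecessary.

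**Remark (stepsize).** The condition $\alpha\le1/(2R^2)$ makes the small-stepsize regime explicit. A restriction of this order is unavoidable: for $x_k\equiv1$ we have $R=1$, and the base recursion is unstable when $\alpha>2$.

### 3.2 Other stepsize ratios

The improvement in actual error holds at any prescribed $K>1$ once $\rho$ is small enough. This includes the values $5$, $10$ and $20$ used in the DART experiments.

**Proposition 3.2 (Every $K>1$).** *Under the hypotheses of Theorem 3.1 with $\sigma_{\rm MC}>0$, the limit $M=\lim_k\mathbb E\|w_k-w^\star\|^2$ exists and is positive, and*
$$\limsup_{k\to\infty}\mathbb E\|w_k^{\rm DART}-w^\star\|^2\le\left(K^{-1/2}+\sqrt{24\kappa\rho}\right)^2M .$$
*The right side is less than $M$ if $K>1$ and $\rho<(1-K^{-1/2})^2/(24\kappa)$.*

*Proof.* See Appendix A.3. ∎

The residual critic in DART is the slower of the two. For completeness, the bound (1) also holds when it is the faster.

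**Proposition 3.3 (Fast residual).** *In the same model, if $0<K<1$ and $0<\alpha/K\le1/(2R^2)$, then*
$$\limsup_{k\to\infty}\mathbb E\|w_k^{\rm DART}-w^\star\|^2\le\frac{\alpha}{\mu_{\min}}\left(\frac{4\sigma_{\rm MC}^2}{K}+8K\tilde\sigma_\lambda^2\right).$$

*Proof.* See Appendix A.4. ∎

## 4 Limitations

Like the DART theorem, our results concern a fixed policy, linear critics, independent samples and a bootstrap bias that does not vary with the base parameter. They do not address policy drift or neural critics. The baseline runs at stepsize $\alpha$, as in the original comparison. By (7), an MC critic run at $\alpha/K$ has an upper bound no larger than (6), so we claim no advantage over a retuned baseline. The numerical constants are not optimized.

## A Proofs

### A.1 Notation and the one-step inequality

Let $\mathcal F_k$ be generated by the initial parameters and the samples before step $k$. Write $X_k=x_kx_k^\top$ and $\xi_k=\xi_k(\theta_k)$. For a random vector $z$, put
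$$N(z)=\mathbb E\|z\|^2,\qquad Q(z)=\mathbb E[z^\top\Sigma z],$$
so that $\mu_{\min}N\le Q\le\mu_{\max}N$.

Sample $k$ is independent of $\mathcal F_k$. By (5), both $\xi_k$ and $\eta_k$ have mean zero given $\mathcal F_k$, and $N(\xi_k)\le\tilde\sigma_\lambda^2$. By (4), $N(X_kz)\le R^2Q(z)$ for $\mathcal F_k$-measurable $z$. Also $\Sigma^2\preceq\mathbb E[X_k^2]\preceq R^2\Sigma$, so $\mu_{\max}\le R^2$ and $2\alpha\mu_{\max}\le1$.

For real sequences and $0<r\le1$, summing a geometric series shows that
$$a_{k+1}\le(1-r)a_k+c_k\quad\Longrightarrow\quad\limsup a_k\le\frac{\limsup c_k}{r}. \tag{8}$$
The same holds with both inequalities reversed and $\liminf$ in place of $\limsup$.

**Lemma A.1 (One step).** *Let $z,h,\zeta$ be square-integrable, with $z,h$ measurable with respect to $\mathcal F_k$ and $\mathbb E[\zeta\mid\mathcal F_k]=0$. If $0<\gamma\le1/(2R^2)$ and $z^+=z-\gamma\big(X_k(z+h)-\zeta\big)$, then*
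$$N(z^+)\le N(z)-\gamma Q(z)+\gamma Q(h)+2\gamma^2N(\zeta).$$

*Proof.* Expand the square, and condition on $\mathcal F_k$ in the cross term:
$$N(z^+)=N(z)-2\gamma\,\mathbb E[z^\top\Sigma(z+h)]+\gamma^2N\big(X_k(z+h)-\zeta\big).$$
The middle term equals $-\gamma Q(z)+\gamma Q(h)-\gamma Q(z+h)$. The last term is at most
$$2\gamma^2R^2Q(z+h)+2\gamma^2N(\zeta)\le\gamma Q(z+h)+2\gamma^2N(\zeta).$$
Adding these gives the claim. ∎

### A.2 Proof of Theorem 3.1

**DART.** Put $u_k=\theta_k-(w^\star-b_\lambda)$ and $v_k=\psi_k-b_\lambda$, so that $w_k^{\rm DART}-w^\star=u_k+v_k$. The updates (2) become
$$u_{k+1}=u_k-\alpha(X_ku_k-\xi_k),\qquad v_{k+1}=v_k-\beta\big(X_k(v_k+u_k)-\eta_k\big). \tag{9}$$
Apply Lemma A.1 with $h=0$ and with $h=u_k$. By induction all second moments are finite, and
$$N(u_{k+1})\le N(u_k)-\alpha Q(u_k)+2\alpha^2\tilde\sigma_\lambda^2, \tag{10}$$
$$N(v_{k+1})\le N(v_k)-\beta Q(v_k)+\beta Q(u_k)+2\beta^2\sigma_{\rm MC}^2. \tag{11}$$
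By (10) and (8),
$$\limsup N(u_k)\le 2\alpha\tilde\sigma_\lambda^2/\mu_{\min}. \tag{12}$$

Now add $1/K$ times (10) to (11). Since $\alpha/K=\beta$, the terms in $Q(u_k)$ cancel. Thus $\Phi_k=N(v_k)+N(u_k)/K$ satisfies
$$\Phi_{k+1}\le\Phi_k-\beta Q(v_k)+2\beta\big(\beta\sigma_{\rm MC}^2+\alpha\tilde\sigma_\lambda^2\big).$$
We have $Q(v_k)\ge\mu_{\min}\big(\Phi_k-N(u_k)/K\big)$. So (8), (12) and $K\ge1$ give
$$\limsup\Phi_k\le\frac{\limsup N(u_k)}{K}+\frac{2\beta\sigma_{\rm MC}^2+2\alpha\tilde\sigma_\lambda^2}{\mu_{\min}}\le\frac{2\beta\sigma_{\rm MC}^2+4\alpha\tilde\sigma_\lambda^2}{\mu_{\min}}.$$
Since $N(u_k+v_k)\le2N(u_k)+2\Phi_k$, this and (12) prove (6).

**The single critic.** The error $m_k=w_k-w^\star$ obeys $m_{k+1}=(I-\alpha X_k)m_k+\alpha\eta_k$. Because $\mathbb E[\eta_k\mid\mathcal F_k,x_k]=0$,
$$N(m_{k+1})=N(m_k)-2\alpha Q(m_k)+\alpha^2N(X_km_k)+\alpha^2\sigma_{\rm MC}^2 .$$
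The third term lies between $0$ and $\alpha Q(m_k)$. Hence
$$(1-2\alpha\mu_{\max})N(m_k)\le N(m_{k+1})-\alpha^2\sigma_{\rm MC}^2\le(1-\alpha\mu_{\min})N(m_k),$$
and the two forms of (8) give (7).

**Comparison.** The right side of (6) equals $(4/K+12\rho)\,\alpha\sigma_{\rm MC}^2/\mu_{\min}$. Comparing it with the two ends of (7) proves the last two assertions. ∎

### A.3 Proof of Proposition 3.2

We first show that dividing the stepsize of an MC critic by $K$ divides its limiting MSE by at least $K$. At stepsize $0<\gamma\le\alpha$, the second-moment matrix of its error satisfies
$$C_{k+1}=\mathcal A_\gamma C_k+\gamma^2S,\qquad \mathcal A_\gamma C=\mathbb E[(I-\gamma X_0)C(I-\gamma X_0)],\qquad S=\mathbb E[\eta_0\eta_0^\top].$$
The linear map $\mathcal A_\gamma$ preserves positive semidefiniteness. By (4), $\operatorname{tr}\mathcal A_\gamma C\le(1-\gamma\mu_{\min})\operatorname{tr}C$ for $C\succeq0$, so its powers decay geometrically on symmetric matrices. Therefore the map
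$$\mathcal L_\gamma C:=\gamma^{-1}(C-\mathcal A_\gamma C)=\Sigma C+C\Sigma-\gamma\,\mathbb E[X_0CX_0]$$
has inverse $\gamma\sum_{j\ge0}\mathcal A_\gamma^j$, which also preserves positive semidefiniteness. Moreover $C_k\to\gamma D_\gamma$, where $D_\gamma=\mathcal L_\gamma^{-1}S\succeq0$. In particular $M=\alpha\operatorname{tr}D_\alpha$ exists, and it is positive by (7).

Since $\mathcal L_\beta D_\beta=S=\mathcal L_\alpha D_\alpha$,
$$\mathcal L_\beta(D_\alpha-D_\beta)=(\alpha-\beta)\,\mathbb E[X_0D_\alpha X_0]\succeq0,$$
and so $D_\beta\preceq D_\alpha$. Let $s_0=0$ and $s_{k+1}=s_k-\beta(X_ks_k-\eta_k)$. This is the error of an MC critic with stepsize $\beta$, and we have shown that $\lim N(s_k)=\beta\operatorname{tr}D_\beta\le M/K$.

The pair $(u_k,v_k-s_k)$ satisfies (9) with $\eta_k$ replaced by zero. The proof of (6), followed by the lower bound in (7), gives
$$\limsup N(u_k+v_k-s_k)\le12\alpha\tilde\sigma_\lambda^2/\mu_{\min}\le24\kappa\rho M.$$
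The triangle inequality for $\sqrt N$ completes the proof. ∎

### A.4 Proof of Proposition 3.3

Here $\alpha<\beta\le1/(2R^2)$, so (10) and (12) still hold. By (9), the total error $e_k=u_k+v_k$ satisfies
$$e_{k+1}=e_k-\beta\big(X_k(e_k+Ku_k)-(\eta_k+K\xi_k)\big).$$
Lemma A.1 with $h=Ku_k$ gives
$$N(e_{k+1})\le N(e_k)-\beta Q(e_k)+K\alpha Q(u_k)+4\beta^2\sigma_{\rm MC}^2+4\alpha^2\tilde\sigma_\lambda^2.$$
Add $K$ times (10), and put $\Psi_k=N(e_k)+KN(u_k)$. The terms in $Q(u_k)$ cancel again. Using $K<1$,
$$\Psi_{k+1}\le(1-\beta\mu_{\min})\Psi_k+\beta\mu_{\min}KN(u_k)+4\beta^2\sigma_{\rm MC}^2+6\alpha^2\tilde\sigma_\lambda^2.$$
By (8), (12) and $\alpha^2/\beta=K\alpha$,
$$\limsup N(e_k)\le\limsup\Psi_k\le\frac{4\beta\sigma_{\rm MC}^2+8K\alpha\tilde\sigma_\lambda^2}{\mu_{\min}}.\qquad∎$$
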